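# Direct search finds stationary points of regular polynomial bilevel programs with polynomially many evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many values of the leader's objective function are needed to locate a stationary point of a bilevel programming problem with hidden data. The lower level problem is assumed to be convex and regular, and the initial level set to be compact. Only evaluations are counted; the work between them may be exponential. If the data are rational polynomials of encoding length at most a known number $b$, a deterministic direct search finds an *exact* Clarke stationary point with $O(nb)$ evaluations, where $n$ is the leader's dimension. This follows from a bound for finite classes of locally Lipschitz functions which is optimal up to a constant factor. Bouligand stationary points can require exponentially many evaluations. For polynomial data with real coefficients, and known bounds on the Lipschitz constant and the level set, a Goldstein $(\delta,\varepsilon)$-stationary point is found with a number of evaluations polynomial in the number of coefficients and in $\log(1/\delta)$ and $\log(1/\varepsilon)$. For $C^4$ data with a known regularity constant we obtain a bound which is polynomial in the dimensions when $\delta=\varepsilon$, and which grows more slowly than every power of $1/\delta$.

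**Keywords** Bilevel programming · Nonsmooth optimization · Direct search algorithm · Clarke stationary solution · Evaluation complexity

## 1 Introduction

In a bilevel programming problem a leader announces a decision $x\in\mathbb R^n$, and a follower replies with an optimal solution $y\in\mathbb R^m$ of a problem depending on $x$. We consider

$$F(x,y)\to\min_x,\tag{1.1}$$

where $y$ solves

$$f(x,y)\to\min_y,\qquad g(x,y)\le0,\quad h(x,y)=0.\tag{1.2}$$

The data $F,f:\mathbb R^{n+m}\to\mathbb R$, $g:\mathbb R^{n+m}\to\mathbb R^p$ and $h:\mathbb R^{n+m}\to\mathbb R^q$ are at least twice continuously differentiable. Let $M(x)$ be the feasible set of (1.2), $\Psi(x)$ its solution set, and $\mathcal L=f+\lambda^\top g+\nu^\top h$ its Lagrangian.

**Definition 1.1** Problem (1.1), (1.2) is *regular* if, for every $x$, problem (1.2) is convex, $\Psi(x)\ne\emptyset$, and the following conditions hold at $(x,y)$ for each $y\in\Psi(x)$.

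- (MFCQ) The gradients $\nabla_yh_j$ are linearly independent, and some $r$ satisfies $\nabla_yh\,r=0$ and $\nabla_yg_i\,r<0$ for all active $i$.
- (SSOC) For every Lagrange multiplier $(\lambda,\nu)$ we have $r^\top\nabla^2_{yy}\mathcal L\,r>0$ whenever $r\ne0$, $\nabla_yh\,r=0$ and $\nabla_yg_i\,r=0$ for all $i$ with $\lambda_i>0$.
- (CRCQ) Each subfamily of the $y$-gradients of the equality constraints and the active inequality constraints has constant rank near $(x,y)$.

A regular problem has a unique reply $y(x)$. The leader therefore minimizes

$$\mathcal F(x):=F(x,y(x)),$$

a function which is in general neither convex nor differentiable. A starting point $x_0$ is given.

**Assumption 1** *Problem (1.1), (1.2) is regular, and the set $X:=\{x:\mathcal F(x)\le\mathcal F(x_0)\}$ is compact.*

Mersha and Dempe [20] proposed to minimize $\mathcal F$ by direct search over finite sets of directions. Their convergence statement concerns a subsequence of the iterates and Clarke stationarity. It needs directions which are dense enough for the aperture of the descent cones, and such sets have exponential size for small apertures. They name the knowledge of $y(\cdot)$ and the treatment of coupling constraints as open issues.

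We ask what it costs to reach a Clarke stationary point. The data are hidden. An *evaluation* at a point $z$ returns $\mathcal F(z)$, at the price of one lower level solve. A method may use its earlier evaluations and some stated prior bounds. As in [22], only evaluations are counted. We prove the following under Assumption 1. All our methods are deterministic.

1. If the data are rational polynomials of encoding length at most a known $b$, then $O(nb)$ evaluations yield an exact Clarke stationary point (Corollary 4.2). The underlying bound for finite classes is optimal up to a constant (Theorems 4.1 and 4.4). It has a Fritz John version for coupling constraints with a compact feasible set (Theorem 4.3).
2. Finding a Bouligand stationary point can take a number of evaluations of order $2^n$, even for linear-quadratic problems with $m=3$ and $p=4n+2$ (Theorem 4.5).
3. Suppose the data are polynomials of known dimensions and degree with $P$ real coefficients, $X$ lies in a ball of known radius $R$ about $x_0$, and $\mathcal F$ has a known Lipschitz constant $L$ on the doubled ball. For $\delta\le R$ and $\varepsilon\le L$, a Goldstein $(\delta,\varepsilon)$-stationary point is found with $P^{O(1)}\ln^4(2LR/(\delta\varepsilon))$ evaluations, which may have small errors (Theorem 5.2).
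4. Suppose the data are of class $C^4$, with known dimensions and a known regularity constant. For $\delta=\varepsilon\le1$, the cost is $\varepsilon^{-2}$ times a polynomial in that constant, the dimensions and $\log(1/\varepsilon)$. If all else is fixed and $\delta\to0$, the cost is $\delta^{-o(1)}$ (Theorem 5.6).

The methods manipulate exponentially long lists of functions, and we make no claim of polynomial running time.

## 2 Stationary points of Lipschitz continuous functions

We write $B(x,\delta)$ for the open Euclidean ball and $\partial\theta(x)$ for the Clarke subdifferential of a locally Lipschitz function $\theta$.

**Theorem 2.1** [26] *For a regular problem, $y(\cdot)$ and $\mathcal F$ are piecewise continuously differentiable. In particular they are locally Lipschitz and directionally differentiable.*

**Definition 2.2** A point $x$ is

- *Bouligand stationary* for a directionally differentiable $\theta$ if $\theta'(x;d)\ge0$ for all $d$;
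- *Clarke stationary* if $0\in\partial\theta(x)$;
- *$(\delta,\varepsilon)$-stationary*, in the sense of Goldstein [12], if the distance from $0$ to $\operatorname{conv}\bigcup_{z\in B(x,\delta)}\partial\theta(z)$ is at most $\varepsilon$.

Each property implies the next. The condition written in [20, Definition 2.5] is the first one, while the reformulation following it is the second. Section 4 shows that their costs differ exponentially.

If $x$ is not $(\delta,\varepsilon)$-stationary, separation gives a unit vector $v$ with

$$\langle\nabla\theta(z),v\rangle\le-\varepsilon\quad\text{for almost all }z\in B(x,\delta).\tag{2.1}$$

We use three classical facts about locally Lipschitz functions.

**Theorem 2.3** [4, Proposition 2.1.5 and Theorem 2.5.1], [9, Sect. 3.1]

(a) *The mapping $\partial\theta$ is upper semicontinuous.*

(b) *If $E$ is a null set containing the points of nondifferentiability of $\theta$, then $\partial\theta(x)=\operatorname{conv}\{\lim\nabla\theta(z_k):z_k\to x,\ z_k\notin E\}$.*

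(c) *Two locally Lipschitz functions have equal gradients at almost every point where their values are equal.*

**Definition 2.4** The *median* of a finite nonempty set $V$ of functions is the function $\mu$ whose value at $x$ is the $(\lfloor|V|/2\rfloor+1)$-th smallest of the numbers $\theta(x)$, $\theta\in V$.

**Lemma 2.5** *Let $\mu$ be the median of $V$.*

(a) *If all members of $V$ are $L$-Lipschitz on a set, then so is $\mu$.*

(b) *If $\theta(x)>\theta(x')$ for all $\theta\in V$, then $\mu(x)>\mu(x')$.*

(c) *At each point, at most half of $V$ lies strictly above $\mu$, and at most half lies strictly below.*

*Proof* An order statistic is nondecreasing in every argument and commutes with the addition of a common constant. This gives (a) and (b). Part (c) follows from the definition. □

## 3 Direct search methods and test sets

A direct search method evaluates the objective at finitely many points near the current one and acts on the outcome of comparisons. For nonsmooth functions, the classical route to Clarke stationarity uses directions which become dense; see Popović and Teel [25] and Audet and Dennis [1]. Inexact lower level solutions are treated by Diouane et al. [7], who give complexity bounds for smooth $\mathcal F$, and by Cesaroni et al. [3]. The recent nonsmooth bound of Palmieri et al. [23] contains the factor $\varepsilon^{1-n}$.

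For the class of all Lipschitz functions, the obstacles are known. No finite number of evaluations guarantees even approximate Clarke stationarity [29]. Getting near an approximately stationary point requires exponentially many evaluations [17]. At fixed small $\delta$ and $\varepsilon$, every deterministic method also needs exponentially many to find a $(\delta,\varepsilon)$-stationary point, as shown by Kornowski [16] and by Ding and Yuan [6]. For a fixed Lipschitz constant and initial gap, randomized methods find such a point with $O(n\delta^{-1}\varepsilon^{-3})$ values [18], or with $\tilde O(n\delta^{-1}\varepsilon^{-2})$ values and gradients [5]. Kong and Lewis [15] give deterministic bounds using directional subgradients and a modulus of nonconvexity. We know of no earlier bound for nonsmooth bilevel problems which is polynomial in the dimensions and gives exact stationarity, or which is also polylogarithmic in both tolerances.

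Our methods alternate a search step on a surrogate with a finite poll, as in [2]. The surrogate is the median of the functions still compatible with the observations, and the poll compares $\mathcal F$ with the surrogate.

The counting principle is the halving algorithm of learning theory [19], combined with short certificates as in Moshkov [21] and Hegedüs [13]. Closest in spirit is a theorem of Komargodski, Naor and Yogev [14]: total discrete search problems with efficiently verifiable solutions have polynomial query complexity when the black box has a short description. Stationarity, however, is a statement about derivatives. Our task is to show that a few function values can certify it.

**Definition 3.1** Let $\mathcal H$ be a class of functions, $\mu$ a function and $x$ a point. A finite set $Z$ is a *test set with tolerance $\tau\ge0$* for a notion of stationarity if $x$ is stationary, in that sense, for every $\theta\in\mathcal H$ which satisfies $|\theta-\mu|\le\tau$ on $Z$.

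Unlike a descent set in [20, 25], a test set need not contain any point of descent.

**Theorem 3.2** *Let $\mathcal H$ be a finite class of locally Lipschitz functions on $\mathbb R^n$, and let $x$ be a local minimizer of a locally Lipschitz function $\mu$. Then there is a test set with tolerance $0$ for Clarke stationarity which has at most $n+1$ points.*

*Proof* By Theorem 2.3(a) and the finiteness of $\mathcal H$, there are $\delta,\varepsilon>0$ such that, for members of $\mathcal H$, $(\delta,\varepsilon)$-stationarity at $x$ implies Clarke stationarity at $x$.

Let $E$ consist of the points at which $\mu$ or some $\theta\in\mathcal H$ is not differentiable, and of those at which some $\theta\in\mathcal H$ has the same value as $\mu$ but a different gradient. By Theorem 2.3(c), $E$ is a null set. Since $0\in\partial\mu(x)$, Theorem 2.3(b) and Carathéodory's theorem give points $z_0,\dots,z_n\in B(x,\delta)\setminus E$ and convex weights $\alpha_i$ with

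$$\Big\|\sum_i\alpha_i\nabla\mu(z_i)\Big\|\le\varepsilon.$$

If $\theta\in\mathcal H$ equals $\mu$ at these points, then $\nabla\theta(z_i)=\nabla\mu(z_i)$ for all $i$. So $x$ is $(\delta,\varepsilon)$-stationary for $\theta$, and hence Clarke stationary. □

This argument needs exact equality of values. For infinite classes and inexact evaluations we use the next lemma instead. For $0<\varepsilon\le L$ put

$$\ell:=\ln(100L/\varepsilon),\qquad\gamma:=(100\,n\ell)^{-2}.\tag{3.1}$$

Note that $\gamma$ depends on $L/\varepsilon$ only through its logarithm.

**Lemma 3.3** *Let $\mu,\theta_1,\dots,\theta_K$ be $L$-Lipschitz on $B(x,\delta)$, and suppose that*

$$\mu(z)\ge\mu(x)-\varepsilon\delta/16\quad\text{for all }z\in B(x,\delta).\tag{3.2}$$

*If $x$ is $(\delta,\varepsilon)$-stationary for none of the $\theta_i$, then there is $z\in B(x,\delta)$ such that $|\theta_i(z)-\mu(z)|>\gamma\varepsilon\delta$ for at least $\gamma K$ indices $i$.*

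*Proof* By translation and scaling we may assume $x=0$, $\mu(0)=0$ and $\delta=\varepsilon=1\le L$. Put $\sigma:=1/(100L)=e^{-\ell}$, and let $v_i$ be a unit vector satisfying (2.1) for $\theta_i$. Suppose the assertion is false. Then

$$\frac1K\sum_{i=1}^K\min\{2,|\theta_i(z)-\mu(z)|\}\le3\gamma\quad\text{for all }z\in B(0,1).\tag{3.3}$$

We construct a random direction along which $\mu$ must decrease too much.

*Step 1: removal of outlying directions.* This step follows an idea of Dunagan and Vempala [8]. Let $\beta:=5n\ell$, and for an index set $I$ put

$$Q_I:=\sigma^2\,\mathrm{Id}+\frac1K\sum_{i\in I}v_iv_i^\top.$$

Start with $I=\{1,\dots,K\}$. As long as some $i\in I$ has $v_i^\top Q_I^{-1}v_i>\beta$, remove one such index. A removal multiplies $\det Q_I$ by $1-v_i^\top Q_I^{-1}v_i/K<e^{-\beta/K}$. The determinant always lies between $\sigma^{2n}$ and $(1+\sigma^2)^n$. Hence at most $Kn\ln(1+\sigma^{-2})/\beta\le K/2$ indices are removed. For the final set $I$, write $Q:=Q_I$ and $a_i:=Q^{-1/2}v_i$. Then

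$$|I|\ge K/2,\qquad\|a_i\|\le\sqrt\beta\quad(i\in I).$$

*Step 2: the random direction.* Let $\xi$ have the probability density $\rho$ proportional to $1-\|\xi\|$ on the unit ball. This density satisfies $\int\|\nabla\rho\|=n+1$. With $\kappa:=1/(4\sqrt\beta)$, define

$$w=w(\xi):=\frac1{2K}\sum_{i\in I}v_i+\kappa Q^{1/2}\xi.$$

Inserting $Q^{1/2}=QQ^{-1/2}$ gives

$$w=\frac1K\sum_{i\in I}c_iv_i+r,\qquad c_i:=\tfrac12+\kappa\langle a_i,\xi\rangle\in[\tfrac14,\tfrac34],\qquad r:=\kappa\sigma^2Q^{-1/2}\xi.\tag{3.4}$$

Here $\|r\|\le\sigma$, so $\|w\|<1$. Since $Q$ is nonsingular, $w$ has a density. Thus $\mu$ and all $\theta_i$ are differentiable at $tw$ for almost all pairs $(t,\xi)$ with $0<t\le1$.

*Step 3: differentiation along the direction.* Write $\theta_0:=\mu$, and for $0\le i\le K$ put

$$\Phi_i(t,z):=\tanh(\theta_i(z)+t/8),\qquad\chi_i(t,z):=\tanh'(\theta_i(z)+t/8)\in(0,1].$$

Both $|\Phi_i-\Phi_0|$ and $|\chi_i-\chi_0|$ are at most $\min\{2,|\theta_i-\mu|\}$. Below, $\nabla$ is the gradient in $z$, and functions are evaluated at $(t,tw)$. By (3.4), almost everywhere,

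$$\frac{d}{dt}\Phi_0(t,tw)=\frac{\chi_0}8+\frac1K\sum_{i\in I}c_i\langle\nabla\Phi_i,v_i\rangle+\langle\nabla\Phi_0,r\rangle+D(t,\xi),$$

where

$$D(t,\xi):=\frac1K\sum_{i\in I}c_i\langle\nabla(\Phi_0-\Phi_i),v_i\rangle.$$

By (2.1) we have $\langle\nabla\Phi_i,v_i\rangle\le-\chi_i$. With $c_i\ge1/4$, $|I|\ge K/2$ and (3.3), the second term is therefore at most $-\chi_0/8+\gamma$. The third term is at most $L\sigma=0.01$. Consequently

$$\frac{d}{dt}\Phi_0(t,tw)\le\gamma+0.01+D(t,\xi).\tag{3.5}$$

*Step 4: integration by parts.* Fix $t$ and let $U_i(\xi):=(\Phi_0-\Phi_i)(t,tw(\xi))$. Then

$$\langle\nabla(\Phi_0-\Phi_i),v_i\rangle=\frac{\langle\nabla_\xi U_i,a_i\rangle}{t\kappa}.$$

The function $c_i\rho$ is Lipschitz, vanishes on the unit sphere and satisfies $\|\nabla_\xi(c_i\rho)\|\le\rho+\|\nabla\rho\|$. Integration by parts and (3.3) give

$$\mathbb E\,D(t,\xi)\le\frac{\sqrt\beta}{t\kappa}\int\frac1K\sum_{i\in I}|U_i|\,(\rho+\|\nabla\rho\|)\,d\xi\le\frac{12\beta\gamma(n+2)}t\le\frac{180\,n^2\ell\gamma}t.$$

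Now take expectations in (3.5) and integrate over $\sigma\le t\le1$. This yields

$$\mathbb E\,\Phi_0(1,w)-\mathbb E\,\Phi_0(\sigma,\sigma w)\le\gamma+0.01+180\,n^2\ell^2\gamma<0.03.$$

On the other hand, (3.2) gives $\Phi_0(1,w)\ge\tanh(1/16)>0.06$, while $\Phi_0(\sigma,\sigma w)\le\sigma(L+1/8)<0.02$. This is a contradiction. □

An *$\eta$-net* of a class $\mathcal H$ is a subset which contains, for every member of $\mathcal H$, a function at uniform distance at most $\eta$ from it.

**Theorem 3.4** *Let $\mu$ and all members of $\mathcal H$ be $L$-Lipschitz on $B(x,\delta)$, and let (3.2) hold. Suppose that $\mathcal H$ has an $\eta$-net with $N$ elements, where $\eta\le\gamma\varepsilon\delta/5$. Then there is a test set $Z\subset B(x,\delta)$ with tolerance $3\eta$ for $(\delta,\varepsilon)$-stationarity such that $|Z|\le1+\gamma^{-1}\ln N$.*

*Proof* Call $\theta\in\mathcal H$ bad if $x$ is not $(\delta,\varepsilon)$-stationary for it. For each element of the net, select one bad function within distance $\eta$ of it, if there is one.

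Apply Lemma 3.3 to the selected functions, put the resulting point into $Z$, and discard the functions which differ there from $\mu$ by more than $\gamma\varepsilon\delta$. Repeat this with the remaining functions. After $k$ steps at most $(1-\gamma)^kN$ remain, so the process ends within $1+\gamma^{-1}\ln N$ steps.

Every bad function is within $2\eta$ of a selected one. It therefore differs from $\mu$ by more than $\gamma\varepsilon\delta-2\eta\ge3\eta$ somewhere on $Z$. □

## 4 Application to bilevel programming problems with a finite description

Suppose that $\mathcal F$ is known to belong to a finite class $\mathcal H$. The following algorithm uses only comparisons of values of $\mathcal F$ with predicted values.

---

**Algorithm 1** Median direct search: the first version

**Initialization:** Put $V:=\mathcal H$.

**Step 1 (Search):** Let $\mu$ be the median of $V$ and $x^*$ a global minimizer of $\mu$. Take a test set $Z$ for $V$, $\mu$ and $x^*$ from Theorem 3.2.

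**Step 2 (Poll):** If $Z=\emptyset$, return $x^*$. Otherwise remove from $Z$ a point $z$ at which the largest number of members of $V$ differ from $\mu$. Determine the sign ($-$, $0$ or $+$) of $\mathcal F(z)-\mu(z)$.

**Step 3 (Update):** Delete from $V$ every $\theta$ for which $\theta(z)-\mu(z)$ has a different sign. If the sign found was $0$, go to Step 2 with the same $\mu$. Otherwise go to Step 1.

---

**Theorem 4.1** *Let $\mathcal H$ consist of $N$ locally Lipschitz functions $\theta$ on $\mathbb R^n$ with compact level sets $\{\theta\le\theta(x_0)\}$. For every $\mathcal F\in\mathcal H$, Algorithm 1 returns a Clarke stationary point of $\mathcal F$ after at most*

$$(n+1)\big(1+2\log_{n+1}N\big)$$

*evaluations.*

*Proof* By Lemma 2.5, $\mu$ is locally Lipschitz and $\{\mu\le\mu(x_0)\}$ lies in a finite union of compact sets. Hence $x^*$ exists. The function $\mathcal F$ is never deleted. If the algorithm stops, $\mathcal F$ agrees with $\mu$ on a whole test set, so $x^*$ is Clarke stationary for $\mathcal F$.

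We count as in [13, 21]. Call the work following one execution of Step 1 a round. Consider a round which starts with $N'$ functions and ends with a nonzero sign at its $k$-th evaluation. Let $e_j$ be the number of functions which are still present before the $j$-th evaluation and differ from $\mu$ at the $j$-th point.

The sets counted by $e_1,\dots,e_k$ are disjoint, and $e_1\ge\dots\ge e_k$ by the choice in Step 2. At most $e_k\le N'/k$ functions survive the round. By Lemma 2.5(c), at most $N'/2$ survive as well. Hence the numbers $\log_2\max\{2,k\}$, summed over these rounds, total at most $\log_2N$. For $1\le k\le n+1$ we have

$$k\le\frac{2(n+1)}{\log_2(n+1)}\,\log_2\max\{2,k\}.$$

So these rounds use at most $2(n+1)\log_{n+1}N$ evaluations. The last round adds at most $n+1$. □

**Corollary 4.2** *Let Assumption 1 hold, and let the data be polynomials with rational coefficients whose total binary encoding length is at most $b$. Given only $n$, $b$ and $x_0$, a deterministic method finds an exact Clarke stationary point of $\mathcal F$ with at most*

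$$(n+1)\Big(1+\frac{2(b+1)}{\log_2(n+1)}\Big)$$

*evaluations.*

*Proof* There are fewer than $2^{b+1}$ such problems. Apply Theorems 2.1 and 4.1 to the class of their objective functions. □

The bound contains no aperture, Lipschitz constant or accuracy. Nor does it contain the number of selection functions of $y(\cdot)$, which can be exponential.

Next we add coupling constraints $G_i(x,y(x))\le0$, with finitely many smooth functions $G_i$. For a regular problem, $\mathcal G(x):=\max_iG_i(x,y(x))$ is locally Lipschitz. An evaluation now returns both $\mathcal F(z)$ and $\mathcal G(z)$.

**Theorem 4.3** *Let $(\mathcal F,\mathcal G)$ belong to a known class of $N$ pairs $(\theta,\zeta)$ of locally Lipschitz functions on $\mathbb R^n$, where each set $\{\zeta\le0\}$ is compact and contains $x_0$. With at most $(n+2)(1+\log_2N)$ evaluations, a deterministic method finds a point $x^*$ such that, for some $\alpha\in[0,1]$,*

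$$\mathcal G(x^*)\le0,\qquad\alpha\,\mathcal G(x^*)=0,\qquad0\in(1-\alpha)\,\partial\mathcal F(x^*)+\alpha\,\partial\mathcal G(x^*).$$

*Proof* Let $\mu$ and $\mu'$ be the medians of the two components of the remaining pairs, counted with multiplicity. The set $\{\mu'\le0\}$ is compact and contains $x_0$. Let $x^*$ minimize $\mu$ on it. Then $x^*$ is a global minimizer of $\max\{\mu-\mu(x^*),\mu'\}$.

Apply Theorem 3.2 to this function and to the class of the functions $\max\{\theta-\mu(x^*),\zeta\}$. Evaluate on the test set and at $x^*$. If $(\mathcal F,\mathcal G)$ differs from $(\mu,\mu')$ at one of these points, at most half of the pairs remain compatible, and we start again. This happens at most $\log_2N$ times.

Otherwise $\mathcal G(x^*)\le0$, and $x^*$ is Clarke stationary for $\max\{\mathcal F-\mathcal F(x^*),\mathcal G\}$. The maximum rule [4, Proposition 2.3.12] gives the assertion. □

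We now show that Theorem 4.1 has the right order in $n$ and $N$, even for randomized methods. The nested construction is in the tradition of [22].

**Theorem 4.4** *Let $n\ge10$ and $k\ge1$. There are $N=(n+1)^k$ problems satisfying Assumption 1, with $m=1$, such that every randomized method using at most $nk/12$ evaluations fails, for one of them, to return a Clarke stationary point with probability greater than $1/2$.*

*Proof* Take unit vectors $u_0,\dots,u_n\in\mathbb R^n$ with $\langle u_i,u_j\rangle=-1/n$ for $i\ne j$, and put $s:=1/(8n)$. For words $\pi$ over $\{0,\dots,n\}$ define $\theta_\emptyset(x):=\max_i\langle u_i,x\rangle\ge0$ and

$$\theta_{j\pi}(x):=\max\Big\{\max_{i\ne j}\langle u_i,x\rangle,\ \ \frac s2\,\theta_\pi\Big(\frac{x-u_j}s\Big)-\frac1{2n}\Big\}.\tag{4.1}$$

These are coercive maxima of finitely many affine functions. We claim that $-2\le\theta_\pi\le\theta_\emptyset$, and that $\theta_\pi$ has a unique minimizer $x_\pi$, with $\|x_\pi\|\le2$.

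This is clear for the empty word. Assume it for $\pi$. Since $\theta_\emptyset$ is sublinear and $\theta_\emptyset(-u_j)=1/n$, the second entry in (4.1) is at most $\theta_\emptyset(x)/2$. This entry has the unique minimizer $u_j+sx_\pi$, where its value is at least $-5/(8n)$. The first entry is at most $-3/(4n)$ there. Hence $x_{j\pi}=u_j+sx_\pi$, and the claim follows. Also, $j$ is the only index $i$ maximizing $\langle u_i,x_{j\pi}\rangle$. So distinct words of length $k$ have distinct minimizers.

For such a word let $F=y$, and let the follower minimize $(y+3)^2$ subject to $y$ being at least each affine piece of $\theta_\pi$. This problem is regular and $\mathcal F=\theta_\pi$. By convexity, $x_\pi$ is its only Clarke stationary point.

Assign to each $x$ a word $\tau(x)$ of length $k$. Its first letter is the least $j$ maximizing $\langle u_j,x\rangle$, and the following letters are obtained in the same way from $(x-u_j)/s$. If the first letters of $\tau(x)$ and $\pi$ differ, then $\theta_\pi(x)=\theta_\emptyset(x)$. By induction, $\theta_\pi(x)$ is determined by $x$ and the length of the common prefix of $\tau(x)$ and $\pi$. We may therefore give the method these lengths as answers.

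For a deterministic method with $T$ evaluations, the running maxima $0=r_0\le r_1\le\dots\le r_T\le k$ of the answers determine all answers. Indeed, the first $r_{t-1}$ letters of $\pi$ are known before evaluation $t$. If the new word deviates from them, the answer is known; otherwise it equals $r_t$. So there are at most $\binom{T+k}k$ possible outputs. For uniformly random $\pi$ and $T\le nk/12$, the success probability is at most

$$\binom{T+k}k(n+1)^{-k}\le\Big(\frac{e\,(n/12+1)}{n+1}\Big)^k<\frac12.$$

Averaging over the random choices of a randomized method completes the proof. □

Clarke stationarity cannot be replaced by Bouligand stationarity in Corollary 4.2. The example hides a narrow region of descent, as is done in [17].

**Theorem 4.5** *There are $2^n$ problems satisfying Assumption 1, with $m=3$, $p=4n+2$, linear $F$, quadratic $f$, affine constraints and bounded integer coefficients, with the following property. Every randomized method using at most $T$ evaluations returns, for one of them, a Bouligand stationary point with probability at most $(T+1)2^{-n}$.*

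*Proof* For $w\in\{-1,1\}^n$ let the follower minimize $\sum_{k=1}^3(y_k+2)^2$ subject to

$$y_2\ge0,\quad y_3\ge-1,\quad y_1\ge\pm x_i,\quad y_2\ge-w_ix_i,\quad y_3\ge-w_ix_i\qquad(i=1,\dots,n).$$

Put $F=y_1-2y_2+2y_3$. The problem is regular, and

$$\mathcal F(x)=\|x\|_\infty-2\min\big\{1,\max\{0,\min_iw_ix_i\}\big\}.$$

This function is coercive. It equals $\|x\|_\infty$ outside the open orthant $O_w:=\{x:w_ix_i>0\ \forall i\}$. We have $\mathcal F'(0;w)=-1$, and $\mathcal F'(x;-x)<0$ at every other point outside $O_w$. Thus all Bouligand stationary points lie in $O_w$.

Fix the random choices and run the method with the answers $\|x\|_\infty$. Its evaluation points and its output meet at most $T+1$ of the disjoint sets $O_w$. For all other $w$ the true run is the same, and it fails. Averaging over $w$ proves the assertion. □

The same example shows that polynomially many evaluations cannot reconstruct $\mathcal F$. Algorithm 1 finds a stationary point without doing so.

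## 5 Application to bilevel programming problems with real data

We turn to infinite classes, and allow every evaluation an arbitrary error of at most $\eta$. This covers inexact solution of the lower level problem.

Let $V$ be a subset of an $\eta$-net, and let $\mu$ be its median. A value $a$ returned at $z$ *contradicts* $\mu$ if $|a-\mu(z)|>2\eta$. In that case we *reduce* $V$ by deleting all $\theta$ with $|\theta(z)-a|>2\eta$. Three properties follow from the triangle inequality and Lemma 2.5(c).

- (P1) A function within $\eta$ of $\mathcal F$ is never deleted.
- (P2) A reduction deletes at least half of $V$.
- (P3) If there is no contradiction at $z$, then $|\mathcal F(z)-\mu(z)|\le3\eta$.

Let $0<\delta\le R$ and $0<\varepsilon\le L$. Put $U:=B(x_0,2R)$ and $\eta:=\gamma\varepsilon\delta/5$, with $\gamma$ from (3.1).

---

**Algorithm 2** Median direct search: the second version

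**Initialization:** Let $V$ be a finite $\eta$-net of $\mathcal H$.

**Step 1 (Search):** Let $\mu$ be the median of $V$ and $x^*$ a minimizer of $\mu$ on $U$. Take a test set $Z$ for $\mathcal H$, $\mu$ and $x^*$ from Theorem 3.4.

**Step 2 (Poll):** Evaluate $\mathcal F$ on $Z$. If a value contradicts $\mu$, reduce $V$ and go to Step 1. Otherwise return $x^*$.

---

**Theorem 5.1** *Let $\mathcal H$ be a class of $L$-Lipschitz functions on $U$, each of which satisfies $\theta(x)>\theta(x_0)$ for $\|x-x_0\|\ge R$. Let the $\eta$-net have $N$ elements. For every $\mathcal F\in\mathcal H$, Algorithm 2 returns a $(\delta,\varepsilon)$-stationary point after at most*

$$(1+\log_2N)\big(1+10^4n^2\ln^2(100L/\varepsilon)\,\ln N\big)$$

*evaluations with errors at most $\eta$.*

*Proof* By Lemma 2.5, $\mu$ is $L$-Lipschitz and attains its minimum over $U$ in $B(x_0,R)$. So $B(x^*,\delta)\subset U$, and (3.2) holds at $x^*$. By (P1) and (P2), Step 1 is executed at most $1+\log_2N$ times. Theorem 3.4 bounds the size of each test set. Together with (P3), it also shows that the returned point is $(\delta,\varepsilon)$-stationary. □

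Polynomial data of degree at most $d\ge1$ have

$$P:=(p+q+2)\binom{n+m+d}d\tag{5.1}$$

coefficients. For fixed $d$, this is polynomial in the dimensions.

**Theorem 5.2** *Let Assumption 1 hold, and let the data be polynomials of degree at most $d$ with arbitrary real coefficients. Suppose that $X\subset B(x_0,R)$ and that $\mathcal F$ is $L$-Lipschitz on $U$. Given the dimensions, $d$, $x_0$, $L$, $R$ and tolerances $0<\delta\le R$, $0<\varepsilon\le L$, a deterministic method finds a $(\delta,\varepsilon)$-stationary point with at most*

$$P^{\,c}\,\ln^4\frac{2LR}{\delta\varepsilon}$$

*evaluations with errors at most $\eta$. Here $c$ is an absolute constant.*

*Proof* Evaluate at $x_0$ and call the result $a_0$. Let $\mathcal H$ consist of the objective functions, restricted to $U$, of all problems which satisfy the hypotheses and whose value at $x_0$ is within $\eta$ of $a_0$. We bound the size of a net by the method of Goldberg and Jerrum [11].

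For such a problem, $\mathcal F(x)\le t$ is equivalent to

$$\exists y\ \forall y':\quad y\in M(x),\quad F(x,y)\le t,\quad\big(y'\in M(x)\Rightarrow f(x,y)\le f(x,y')\big).$$

Regard the $P$ coefficients, $x$ and $t$ as free variables. The formula has two quantifier blocks. Its number of variables, number of polynomials and degree are all $O(P)$. By quantifier elimination [27], it is equivalent to a Boolean combination of sign conditions on at most $S$ polynomials of degree at most $S$, where $\ln S\le P^{O(1)}$.

By [24], $k$ polynomials of degree at most $S$ in $P$ variables have $(O(kS))^P$ sign vectors. Hence, for $K$ fixed pairs $(x,t)$, the statements $\theta(x)\le t$ have at most $(O(KS^2))^P$ patterns of truth values as $\theta$ ranges over $\mathcal H$.

Let $x$ run through an $\eta/(4L)$-dense subset of $U$ with at most $(1+16LR/\eta)^n$ points. Let $t$ run through a grid of spacing $\eta/2$ covering $[a_0-3LR,a_0+3LR]$, an interval containing all values. Then $K\le(17LR/\eta)^{n+1}$. Two functions with the same pattern differ by at most $\eta/2$ at the chosen points, and so by at most $\eta$ on $U$.

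One function per pattern therefore gives an $\eta$-net with $\ln N\le P^{O(1)}\ln(LR/\eta)$. Insert $\eta=\gamma\varepsilon\delta/5$ and apply Theorem 5.1. □

Finally we consider smooth data which need not be polynomials. The class is then too large for a small global net, but it has small nets on small balls.

**Definition 5.3** Let $C\ge2$. A regular problem with $C^4$ data is *$C$-regular* on a set $W\subset\mathbb R^n$ if $y(\cdot)$ is $C$-Lipschitz on $W$ and the following conditions hold whenever $x\in W$ and $\|y'-y(x)\|\le1/C$.

- (R1) All partial derivatives of the data of orders $0,\dots,4$ at $(x,y')$ have absolute value at most $C$.
- (R2) $\operatorname{dist}(y',M(x))\le C\max_{i,j}\{0,\,g_i(x,y'),\,|h_j(x,y')|\}$.
- (R3) If $y'\in M(x)$, then $f(x,y')\ge f(x,y(x))+\|y'-y(x)\|^2/C$.

This definition only gives a name to constants which always exist.

**Lemma 5.4** *A regular problem with $C^4$ data is $C$-regular on any given bounded set $W$ for all sufficiently large $C$.*

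*Proof* The Lipschitz bound and (R1) follow from Theorem 2.1 and compactness. By Robinson's stability theorem [28], (MFCQ) implies an estimate of the form (R2) for all $(x,y')$ near each point of the graph of $y(\cdot)$. Compactness makes it uniform.

Suppose (R3) fails for arbitrarily large $C$. Then there are $x_k\in W$ and $y_k\in M(x_k)$ with $0<t_k:=\|y_k-y(x_k)\|\to0$ and $f(x_k,y_k)-f(x_k,y(x_k))=o(t_k^2)$. Pass to a subsequence with $x_k\to x$ and $(y_k-y(x_k))/t_k\to r$. By (MFCQ) we may also assume that multipliers $(\lambda^k,\nu^k)$ at $(x_k,y(x_k))$ converge to a multiplier $(\lambda,\nu)$ at $(x,y(x))$. Taylor expansion of the Lagrangian gives

$$\sum_i\lambda_i^kg_i(x_k,y_k)=\tfrac12t_k^2\,r^\top\nabla^2_{yy}\mathcal L(x,y(x),\lambda,\nu)\,r+o(t_k^2).$$

All summands on the left are nonpositive. So the quadratic form is nonpositive, and $g_i(x_k,y_k)=O(t_k^2)$ whenever $\lambda_i>0$. These constraints are active at $(x_k,y(x_k))$ for large $k$, which gives $\nabla_yg_i\,r=0$. Likewise $\nabla_yh\,r=0$. This contradicts (SSOC). □

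From now on $P$ is given by (5.1) with $d=3$. Let $\mathcal H(\bar x,t)$ be the class of objective functions, restricted to $B(\bar x,t)$, of all problems of the given dimensions which are $C$-regular on that ball.

**Lemma 5.5** *There is an absolute constant $c_0\ge1$ such that the following holds for $\Gamma:=(CP)^{c_0}$ and $0<t\le1/\Gamma$. The members of $\mathcal H(\bar x,t)$ are $\Gamma$-Lipschitz, and the class has a $\Gamma t^2$-net with at most $t^{-5P}$ elements.*

*Proof* Write $a\lesssim a'$ if $a\le(CP)^{O(1)}a'$ with an absolute exponent independent of $c_0$. In each problem, translate the follower's variable so that $y(\bar x)=0$. This leaves $\mathcal F$ unchanged, and $\|y(x)\|\le Ct$ on the ball. If $c_0$ is large, (R1)–(R3) hold on the convex set

$$\Omega:=B(\bar x,t)\times\{y:\|y\|\le2Ct\}.$$

In particular, $\mathcal F$ has a Lipschitz constant $\lesssim1$.

The derivatives of the data of order at most three at $(\bar x,0)$ form a vector in $[-C,C]^P$. Divide this cube into at most $t^{-5P}$ cells of side at most $t^4$. Consider two problems in the same cell, and mark the second with a tilde. By Taylor's theorem, their data differ on $\Omega$ by an amount $\lesssim t^4$.

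Fix $x\in B(\bar x,t)$, and let $y$ and $\tilde y$ be the two replies. By (R2) there are $u\in M(x)$ and $\tilde u\in\tilde M(x)$ with $\|u-\tilde y\|\lesssim t^4$ and $\|\tilde u-y\|\lesssim t^4$. For large $c_0$, both $(x,u)$ and $(x,\tilde u)$ lie in $\Omega$. Hence, for some $\Delta\lesssim t^4$,

$$f(x,u)\le\tilde f(x,\tilde y)+\Delta\le\tilde f(x,\tilde u)+\Delta\le f(x,y)+2\Delta.$$

Now (R3) gives $\|u-y\|\lesssim t^2$. It follows that $\|y-\tilde y\|\lesssim t^2$ and $|\mathcal F(x)-\tilde{\mathcal F}(x)|\lesssim t^2$. Choose one problem from each occupied cell and take $c_0$ large enough. □

Thus a median formed on a ball of radius $t$ is informative down to lengths of about $t^2/\varepsilon$. At that scale we start a new search, so the radii decrease quadratically. Let $0<\delta\le\varepsilon\le1$, take $\gamma$ from (3.1) with $L=\Gamma$, and put

$$J:=\lfloor\log_2\log_2(2\varepsilon/\delta)\rfloor,\qquad\omega:=2^{-J}\gamma\varepsilon/5,$$

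$$t_j:=\frac\omega\Gamma\,16^{-2^j},\qquad\eta_j:=\Gamma t_j^2=\omega t_{j+1},\qquad s_j:=2^{j-J}\frac\varepsilon{16}.$$

These choices give

$$t_{j+1}\le t_j/16,\qquad\eta_j\le s_jt_{j+1}/100,\qquad\eta_J\le\gamma\varepsilon t_{J+1}/5,\qquad t_{J+1}\le\delta.\tag{5.2}$$

---

**Algorithm 3** Median direct search: the third version

Call level $0$ at $x_0$, and call it again at every point it returns. A call of level $j\in\{0,\dots,J\}$ at a point $\bar x$ works as follows. Contradictions and reductions are taken with $\eta=\eta_j$.

**Initialization:** Let $V$ be the net of $\mathcal H(\bar x,t_j)$ from Lemma 5.5.

**Step 1 (Search):** Let $\mu$ be the median of $V$. Let $x^*$ minimize $\mu(x)+s_j\|x-\bar x\|$ subject to $\|x-\bar x\|\le t_j-t_{j+1}$. If $\|x^*-\bar x\|\ge t_j-2t_{j+1}$, go to Step 2. Otherwise go to Step 3 if $j<J$, and to Step 4 if $j=J$.

**Step 2 (Long step):** Evaluate at $\bar x$ and $x^*$. If a value contradicts $\mu$, reduce $V$ and go to Step 1. Otherwise return $x^*$.

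**Step 3 (Finer search):** Call level $j+1$ at $x^*$. If it returns $z$, evaluate at $x^*$ and $z$, reduce $V$ with a value contradicting $\mu$, and go to Step 1.

**Step 4 (Poll):** Evaluate on a test set for $(t_{J+1},\varepsilon)$-stationarity at $x^*$ from Theorem 3.4. If a value contradicts $\mu$, reduce $V$ and go to Step 1. Otherwise stop all calls and output $x^*$.

---

**Theorem 5.6** *Let Assumption 1 hold, and let the problem be $C$-regular on $X+B(0,1)$, where $C$ and the dimensions are known. Let $0<\delta\le\varepsilon\le1$ and $\Lambda:=\ln(CP/\delta)$. Then Algorithm 3 outputs a $(\delta,\varepsilon)$-stationary point after at most*

$$(CP)^c\,\Lambda^6\,\varepsilon^{-2}\,(cP\Lambda)^{J},\qquad J=\lfloor\log_2\log_2(2\varepsilon/\delta)\rfloor,$$

*evaluations with errors at most $\eta_J$. Here $c$ is an absolute constant.*

*Proof* Consider a call of level $j$ with $B(\bar x,t_j)\subset X+B(0,1)$, so that $\mathcal F\in\mathcal H(\bar x,t_j)$. We show by downward induction on $j$ that the call is well defined, and that it either ends with a correct output or returns a point $x^*\in B(\bar x,t_j)$ with

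$$\mathcal F(x^*)\le\mathcal F(\bar x)-\tfrac34s_jt_j.\tag{5.3}$$

In Step 2, the minimality of $x^*$ and (5.2) give $\mu(x^*)\le\mu(\bar x)-\frac78s_jt_j$. If there is no contradiction, (5.3) follows from (P3) and $6\eta_j\le s_jt_j/8$.

In Steps 3 and 4, the ball $B(x^*,t_{j+1})$ lies in the feasible set of Step 1. Therefore

$$\mu(z)\ge\mu(x^*)-s_jt_{j+1}\quad\text{for }z\in B(x^*,t_{j+1}).\tag{5.4}$$

For $j=J$ this is (3.2) with radius $t_{J+1}$. By (5.2), Theorem 3.4 applies, and an output of Step 4 is $(t_{J+1},\varepsilon)$-stationary. It is then also $(\delta,\varepsilon)$-stationary.

For $j<J$, a point $z$ returned in Step 3 satisfies $\mathcal F(z)\le\mathcal F(x^*)-\frac32s_jt_{j+1}$ by induction. If neither evaluation contradicted $\mu$, (P3) would give

$$\mu(z)\le\mu(x^*)-\tfrac32s_jt_{j+1}+6\eta_j<\mu(x^*)-s_jt_{j+1},$$

against (5.4). So the contradiction required in Step 3 exists.

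Every return to Step 1 thus at least halves $V$, which stays nonempty by (P1). A call executes Step 1 at most

$$H:=1+5P\log_2(1/t_J)=O(P\Lambda)$$

times. This completes the induction.

Let $T_j$ be the largest cost of a call of level $j$. Then $T_J\le H^2/\gamma$ and $T_j\le H(2+T_{j+1})$, so $T_0\le(2H)^JH^2/\gamma$.

By (5.3), all calls of level $0$ are made at points of $X$, where $|\mathcal F|\le C$. Their number is at most

$$1+\frac{8C}{3s_0t_0}=O\big(C\Gamma\,4^J\gamma^{-1}\varepsilon^{-2}\big).$$

Multiplying the two bounds and using $\gamma^{-1}=O(n^2\Lambda^2)$ proves the theorem. □

For $\delta=\varepsilon$ we have $J=0$, and the bound is polynomial in the dimensions. By [6, 16], no deterministic method achieves this for all Lipschitz functions. For fixed dimensions, $C$ and $\varepsilon$, the bound is $\exp(O((\log\log(1/\delta))^2))$ as $\delta\to0$.

## 6 Conclusion

For regular bilevel problems with a compact level set, dense sets of descent directions can be replaced by small test sets at the minimizer of a median. If the data are rational polynomials with a known bound on their encoding length, polynomially many evaluations give an exact Clarke stationary point, whereas Bouligand stationarity can need exponentially many. With known quantitative bounds, a stable form of the construction gives Goldstein stationary points for real polynomial data and for $C^4$ data, and it tolerates inexact lower level solutions.

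The results bound evaluations only, and the algorithms are not practical as stated. Polynomial running time is not to be expected for exact stationarity, since even computing a KKT point of an explicitly given quadratic program over a box is CLS-complete [10]. It remains open whether the factor $(cP\Lambda)^J$ in Theorem 5.6 is necessary, and whether the results of Section 5 extend to coupling constraints.
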